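# Dataset Constraints at the Cost of One SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh, Cotter, Gupta and Friedlander train classifiers under $m$ dataset constraints by solving a sequence of convex problems. For each one, their convergence theorem requires about $m$ SVM optimizations and as many center-of-mass computations. We remove both the factor $m$ and the centers of mass. With $n$ examples in $d$ dimensions, $m\le d$ constraints and condition number $\kappa\propto 1/\epsilon$, we reach duality gap $\epsilon$ in $\tilde O(dn+d\sqrt{n\kappa})$ arithmetic operations. This is the cost of accelerated SDCA on a single unconstrained SVM. The method estimates all $m$ constraint values, without bias, from $\tilde O(m)$ feature coordinates. We also show that if the SVM solver must be used as a black box, then $O(\sqrt m\ln(m/\epsilon))$ calls suffice in total, and $\Omega(\sqrt m)$ are necessary.

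## 1 Computational goals

Goh et al. (2016) express requirements such as fairness, recall and low churn as constraints on a classifier's prediction rates over several datasets. They approximately solve the resulting non-convex problem by majorization-minimization, so the work lies in a sequence of convex subproblems.

Their overall convergence theorem (Theorem 5 of that paper) bounds the cost of one subproblem. It uses $O(m\ln(1/\epsilon))$ cutting-plane iterations, each of which finds a center of mass and solves an SVM. The SVMs take $\tilde O(dnm+dm^2\kappa)$ operations in total, with $\kappa$ as in Section 2. We strengthen this theorem in four respects.

**Running time:** A user with one constraint per country or subpopulation should not have to pay for one SVM per constraint. Our main result, Theorem 4, solves the subproblem in
$$\tilde O\left(dn+d\sqrt{n\kappa}\right)$$
expected operations whenever $m\le d$. Its general form covers every $m$, and sparse data.

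**Implementability:** Goh et al. point out that their center-of-mass oracle is unrealistic. We do not need it. For multipliers confined to a box, the bound above counts every operation.

**Constraint satisfaction:** The cutting-plane method finds near-optimal multipliers, but a classifier that minimizes the Lagrangian at those multipliers can still violate the constraints. We bound the full duality gap, which also controls the violations.

**Reusing a solver:** One may prefer to keep an existing SVM solver, for instance a kernel solver. Theorem 1 reduces the total number of calls to it from order $m$ to order $\sqrt m$, up to logarithms. Each call needs the same order of accuracy as before, and includes $O(m\ln(2m))$ synthetic examples. Theorem 2 shows that the exponent $1/2$ is optimal for black-box methods.

## 2 Optimization problem

There are $k$ datasets $D_1,\dots,D_k$, with $n$ examples in total. Each example $x\in\mathbb R^d$ has $\|x\|_2\le X$ and at most $s$ nonzero entries. A classifier is a pair $\theta=(w,b)\in\mathbb R^d\times\mathcal B$, where $\mathcal B$ is a compact interval.

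Every example contributes two *terms*. Its positive term is either $(\frac12+\langle w,x\rangle-b)_+$ or the constant $1$. Its negative term is either $(\frac12-\langle w,x\rangle+b)_+$ or the constant $1$. These choices are made by the majorization-minimization loop, and are fixed for us. Let $\check r_p(D_i;\theta)$ and $\check r_n(D_i;\theta)$ be the averages of the positive and negative terms over $D_i$. Given nonnegative coefficients, and with $\gamma^{(0)}=0$, define
$$g_j(\theta)=\sum_{i=1}^k\left(\alpha_i^{(j)}\check r_p(D_i;\theta)+\beta_i^{(j)}\check r_n(D_i;\theta)\right)-\gamma^{(j)},\qquad j=0,\dots,m.$$

**Problem 1.** *The convex subproblem (Problem 3 of Goh et al.)*
$$\underset{\theta}{\text{minimize}}\ \ F_0(\theta)=g_0(\theta)+\tfrac\lambda2\|w\|_2^2\qquad\text{s.t.}\quad g_j(\theta)\le0,\quad j=1,\dots,m.$$

As in their analysis, the multipliers lie in a compact convex set $\mathcal V\subset\mathbb R^m_+$, which we assume contains a strictly positive point. The main example is the box $[0,V]^m$. Writing $g=(g_1,\dots,g_m)$, let
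$$\Psi(\theta,v)=F_0(\theta)+\langle v,g(\theta)\rangle,\qquad F(v)=\min_\theta\Psi(\theta,v),\qquad P(\theta)=\max_{v\in\mathcal V}\Psi(\theta,v).$$

**Problem 2.** *Primal-dual version of Problem 1.* Find $\theta$ and $v\in\mathcal V$ with $P(\theta)-F(v)\le\epsilon$.

A solution satisfies $F(v)\ge\max_{\mathcal V}F-\epsilon$, which is the guarantee of Goh et al. Suppose further that Problem 1 has value OPT and an optimal multiplier $v^*$, and that $\mathcal V$ contains $0$ and every $v^*+\rho e_j$. Evaluating $\Psi(\theta,\cdot)\le\mathrm{OPT}+\epsilon$ at these points gives $F_0(\theta)\le\mathrm{OPT}+\epsilon$ and $g_j(\theta)\le\epsilon/\rho$.

Let $c_j=\sum_i(\alpha_i^{(j)}+\beta_i^{(j)})$, which we take to be positive, and define
$$G=\max_{v\in\mathcal V}\Big(c_0+\sum_{j=1}^m c_jv_j\Big),\qquad \kappa=\frac{G^2X^2}{\lambda\epsilon}.$$
The bound of Goh et al. has a Lipschitz constant $L$ in place of $G$. The maximum of $L$ over $\mathcal V$ is at least $G$, and can be much larger if some dataset is small.

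### 2.1 Optimizing the classifier and multipliers jointly

Dividing the examples by $X$, multiplying $w$ by $X$ and dividing $\Psi$ by $G$ leaves $\kappa$ unchanged. In this subsection and Appendices B–D we therefore take $X=G=1$. We replace $v$ by $q=(c_0,c_1v_1,\dots,c_mv_m)$, which ranges over a convex set $\mathcal Q\subseteq\{q\ge0:\|q\|_1\le1\}$.

Index the $2n$ terms by $h$, and write each as $(\langle w,x_h\rangle+o_h)_+$. Here $x_h=0$ for a constant term, and $o_h$ is affine in $b$ with slope $0$ or $\pm1$. Then $(g_j+\gamma^{(j)})/c_j$ is the mean of the terms under a distribution $p_j$. Each $p_j$ is a mixture of the same $2k$ uniform distributions.

We smooth the hinge and add an entropy term for $q$. With $\tau=\epsilon/(3+2\ln(m+1))$, let
$$\phi(z)=\max_{0\le\xi\le1}\left(\xi z-\tfrac\tau2\xi^2\right),\qquad f_j(w)=\mathbb E_{h\sim p_j}\,\phi(\langle w,x_h\rangle+o_h)-\frac{\gamma^{(j)}}{c_j},\qquad H(q)=\sum_{j=0}^m(q_j\ln q_j-q_j).$$
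The dependence of $f=(f_0,\dots,f_m)$ on $b$ is left implicit. Two outer loops, a search over $b$ and an accelerated proximal point method, reduce Problem 2 to instances of the following.

**Problem 3.** *Proximal subproblem, for given $b$, $y\in\mathbb R^d$ and $\sigma>0$*
$$\min_w\max_{q\in\mathcal Q}\ \langle q,f(w)\rangle+\tfrac\sigma2\|w-y\|_2^2-\tau H(q).$$

Write $z=(w,q)$ and $u(z)=\sum_jq_j\nabla f_j(w)$. Let $R(z)=\frac\sigma2\|w-y\|_2^2+\tau H(q)$, with Bregman divergence $W(z',z)=R(z')-R(z)-\langle\nabla R(z),z'-z\rangle$. We solve Problem 3 by repeating Algorithm 1.

**Algorithm 1.** $\mathrm{Epoch}(\tilde z)$, where $\tilde z=(\tilde w,\tilde q)$ and $J=\lceil\log_2s\rceil+1$.

1. Let $\eta=\min\{1,\sigma\tau/(4800J)\}$ and $T=\lceil8/\eta\rceil$. Draw $T'$ uniformly from $\{0,\dots,T-1\}$.
2. Compute every $\langle\tilde w,x_h\rangle$, along with $f(\tilde w)$ and $u(\tilde z)$. Let $z_0=\tilde z$.
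3. For $t=0,\dots,T'-1$, draw the estimates $\hat f$ of $f(w_t)$ and $\hat u$ of $u(z_t)$ given by Equations 7 and 8, and let
$$z_{t+1}=\operatorname*{argmin}_{z\in\mathbb R^d\times\mathcal Q}\ \eta\big(\langle\hat u,w\rangle-\langle\hat f,q\rangle+R(z)\big)+W(z,z_t).$$
4. Return $z_{T'}$.

The difficulty is the cost of $\hat f$. Every multiplier needs an estimate of its own constraint at every step, and reading one example per constraint costs $md$. Sampling a few coordinates of each example estimates its score cheaply, but applying the hinge to a noisy score introduces bias.

We remove this bias by randomizing the number of coordinates read. The same number is used for all constraints, which keeps the error small in the maximum norm. A step then costs $\tilde O(d+m)$.

### 2.2 Optimizing with an SVM solver

Our second algorithm keeps a *state* $(v,\ell)$, in which $v\in\mathcal V$ is strictly positive and each $\ell_j$ is an affine lower bound on $g_j$. Half of the weight $v_j$ is placed on the true constraint $g_j$. The solver may choose the remaining weight, which is placed on $\ell_j$. A logarithmic barrier keeps this weight from collapsing.

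To keep all losses piecewise linear, let $\omega$ be the piecewise linear interpolant of $\ln(1+x)$ on $[-\frac12,\frac12]$. Its nodes are $0$ and $\pm2^{-i}$ for $1\le i\le I=6+\lceil\frac12\log_2m\rceil$.

**Problem 4.** *Augmented SVM, for a given state and $\mu>0$*
$$\underset\theta{\text{minimize}}\ \ Q(\theta)=F_0(\theta)+\tfrac12\langle v,g(\theta)\rangle+\max_{\substack{v'\in\mathcal V\\ v/2\le v'\le3v/2}}\Big(\langle v'-\tfrac v2,\ell(\theta)\rangle+\mu\sum_{j=1}^m\omega\big(\tfrac{v'_j}{v_j}-1\big)\Big).$$

For a box, this is a weighted SVM in the following sense: its objective is $\frac\lambda2\|w\|_2^2$ plus a constant plus a nonnegative combination of hinges of affine functions of $\theta$. Appendix A.1 verifies this, and specifies the function SVMOptimizer, which reads a new state off an approximate dual solution.

**Algorithm 2.** $\mathrm{Barrier}(u_0,\epsilon)$, where $u_0\ge\max_{\mathcal V}F$.

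1. Let $v$ maximize $\sum_j\ln v_j$ over $\mathcal V$ (for the box, $v_j=V$), and let $\ell_j\equiv-\gamma^{(j)}$.
2. Let $l_0=-\sum_jv_j\gamma^{(j)}$ and $\mu=16(u_0-l_0)$.
3. Repeat 33 times: call SVMOptimizer on Problem 4 with accuracy $2^{-12}\mu$, and adopt the state it returns.
4. If $3m\mu\le\epsilon$, return the $\theta$ produced by the last call and the $v$ passed to that call.
5. Divide $\mu$ by $1+1/(8\sqrt m)$, and go to line 3.

## 3 Related work

Table 1 compares running times. Several of these methods were stated for neighboring problems, and we have translated their bounds favorably. Lipschitz constants are replaced by $G$, projections are treated as free, and for problems over a ball we read the squared ratio of Lipschitz constant times radius to $\epsilon$ as $\kappa$.

**Table 1.** Arithmetic operations, up to logarithms, for dense data and $m\le d$.

| Method | Operations | Requires |
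|---|---|---|
| Goh et al. (2016) | $dnm+dm^2\kappa$ | centers of mass |
| Cutting planes around accelerated SDCA | $dnm+dm\sqrt{n\kappa}$ | |
| Fomin and Gasnikov (2026) | $dnm+dn\sqrt{m\kappa}$ | centers of mass |
| Palaniappan and Bach (2016) | $dn+\sqrt{dn(n+d)\kappa}$ | projections in dimension $\Theta(n)$ |
| Carmon and Hausler (2022) | $dn\kappa^{1/3}+d\min\{\kappa,n^{3/4}\sqrt\kappa\}$ | |
| Yu et al. (2024) | $dn+d\sqrt{mn\kappa}$ | smooth losses |
| **Theorem 4** | $dn+d\sqrt{n\kappa}$ | |

For example, when $\kappa=n$ and $m=d=\sqrt n$, our bound is nearly linear in the size of the data. Every other entry is larger by a factor of at least $n^{1/4}$.

The second row is the direct modernization of Goh et al. It combines an efficient cutting-plane method (Vaidya, 1996) with the solver of Shalev-Shwartz and Zhang (2016). Gladin et al. (2021) and Xu (2022) analyze nested schemes of this kind. Zhang and Lan (2022) and Lezane et al. (2026) match the unconstrained accelerated iteration count on smooth problems, but use a full Jacobian in each iteration. The variance-reduced methods of Yu et al. (2024) and Gharehmohammadlou and Boob (2026) evaluate one component of every group or constraint in each step. That is the cost $md$ which we avoid.

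Algorithm 1 builds on variance reduction (Johnson and Zhang, 2013; Palaniappan and Bach, 2016), smoothing (Nesterov, 2005) and Catalyst acceleration (Lin et al., 2015). Its closest predecessor is the matrix game method of Carmon et al. (2019), from which we take "sampling from the difference". There the constraints are linear, so sampling coordinates causes no bias. Our inner product estimate is the $\ell_2$ sampling of Clarkson et al. (2012). The debiasing is multilevel Monte Carlo (Giles, 2008; Blanchet and Glynn, 2015), which Carmon and Hausler apply to batches of examples. Our contribution is to apply it to the coordinates within examples, with one level shared by all constraints, and to show that the resulting error permits the unconstrained rate.

For resource-sharing problems, Grigoriadis and Khachiyan (1996) showed that about $m$ rounds are needed if only the prices passed to the solver may change. Algorithm 2 also passes earlier linear bounds back to the solver, much as Dantzig and Wolfe (1960) reuse columns. Its schedule for $\mu$ is the short-step schedule of Renegar (1988), although $F$ need not be differentiable here. Our lower bound uses a chain construction in the tradition of Nemirovski and Yudin (1983), with its links hidden among many functions as in Carmon et al. (2021).

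## A Barrier algorithm

### A.1 Upper bound

For a state $(v,\ell)$, define
$$\Lambda(v,\ell)=\min_\theta\big(F_0(\theta)+\langle v,\ell(\theta)\rangle\big)\le F(v).$$
Let $v^\mu$ maximize $\Phi_\mu(v)=F(v)/\mu+\sum_j\ln v_j$ over $\mathcal V$. We measure a state by its error
$$E_\mu(v,\ell)=\Phi_\mu(v^\mu)-\Lambda(v,\ell)/\mu-\sum_j\ln v_j\ \ge0.$$

The second derivative of $\ln(1+x)$ is at most $4$ in magnitude on $[-\frac12,\frac12]$. The interpolation segment containing $x$ has length at most $\max\{|x|,2^{-I}\}$. Hence
$$\ln(1+x)-x^2/2-2^{-12}/m\ \le\ \omega(x)\ \le\ \ln(1+x).\tag1$$

**Definition 1.** SVMOptimizer, with accuracy $\epsilon'$, finds a classifier $\theta$, a point $v^+\in\mathcal V$ with $v/2\le v^+\le3v/2$, and affine functions $\ell'_j\le g_j$. It returns $\theta$ and the state $(v^+,\ell^+)$, where
$$v_j^+\ell_j^+=\tfrac12v_j\ell_j'+(v_j^+-\tfrac12v_j)\ell_j.$$
These are required to satisfy
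$$Q(\theta)\le\Lambda(v^+,\ell^+)+\mu\sum_j\omega(v_j^+/v_j-1)+\epsilon'.\tag2$$

Each $\ell_j^+$ is a convex combination of lower bounds on $g_j$, so $(v^+,\ell^+)$ is indeed a state.

For the box, any SVM solver that reaches duality gap $\epsilon'$ meets this definition. The maximum in Problem 4 separates over $j$. Its $j$th part is a convex piecewise linear function of the scalar $\ell_j(\theta)$, with smallest slope zero. It is therefore a constant plus at most $2I$ hinges with nonnegative weights, which are the synthetic examples.

A dual solution replaces each hinge $(z)_+$ by $\xi z$ for some $\xi\in[0,1]$, and its value is the minimum of the resulting objective. This replacement turns $g_j$ into some $\ell'_j\le g_j$, and can only decrease $g_0$. It turns the $j$th part of the maximum into $(v_j^+-v_j/2)\ell_j(\theta)$ plus a constant, for some $v_j^+$ in the allowed range. Since $\omega$ is concave, conjugacy bounds that constant by $\mu\omega(v_j^+/v_j-1)$. Equation 2 follows.

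Our first lemma shows that a state with small error is multiplicatively close to $v^\mu$. Let $\psi(x)=x-1-\ln x\ge0$.

**Lemma 1.** *Every positive $a\in\mathcal V$ satisfies $\Phi_\mu(v^\mu)-\Phi_\mu(a)\ge\sum_j\psi(a_j/v_j^\mu)$. In particular, $E_\mu(v,\ell)\ge\sum_j\psi(v_j/v_j^\mu)$.*

*Proof.* Move from $v^\mu$ toward $a$. Concavity of $F$ and optimality of $v^\mu$ give
$$(F(a)-F(v^\mu))/\mu+\sum_j(a_j/v_j^\mu-1)\le0.$$
This rearranges to the first claim. The second follows from $\Lambda(v,\ell)\le F(v)$. ∎

Next we bound the effect of reducing $\mu$.

**Lemma 2.** *Let $\chi=1/(8\sqrt m)$ and $\mu'=\mu/(1+\chi)$. If $E_\mu(v,\ell)\le1/64$, then $E_{\mu'}(v,\ell)\le1/16$.*

*Proof.* Put $x_j=v_j/v_j^\mu$ and $x_j'=v_j^{\mu'}/v_j^\mu$. We have $\Phi_{\mu'}(a)=(1+\chi)\Phi_\mu(a)-\chi\sum_j\ln a_j$, and the same identity holds with $\Lambda$ in place of $F$. Lemma 1 at $a=v^{\mu'}$ therefore gives
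$$E_{\mu'}\le(1+\chi)E_\mu+\sum_j\big(-(1+\chi)\psi(x_j')-\chi\ln x_j'\big)+\sum_j\chi\ln x_j.$$
Maximizing over $x>0$ shows that
$$-(1+\chi)\psi(x)-\chi\ln x\le\chi-\ln(1+\chi)\le\chi^2/2,$$
$$\chi\ln x-\psi(x)\le(1+\chi)\ln(1+\chi)-\chi\le\chi^2/2.$$
Since $\sum_j\psi(x_j)\le E_\mu$, we obtain $E_{\mu'}\le(2+\chi)E_\mu+m\chi^2\le1/16$. ∎

It remains to show that one call both reduces the error and produces a good classifier.

**Lemma 3.** *Suppose that $E=E_\mu(v,\ell)\le1/16$, and call SVMOptimizer with $\epsilon'=2^{-12}\mu$. Then*
$$E_\mu(v^+,\ell^+)\le\tfrac{15}{16}E+2^{-11}\qquad\text{and}\qquad P(\theta)-F(v)\le3m\mu.$$

*Proof.* Write $\Lambda=\Lambda(v,\ell)$ and $E^+=E_\mu(v^+,\ell^+)$. Equations 1 and 2 give
$$(Q(\theta)-\Lambda)/\mu\le E-E^++2^{-12}.\tag3$$
Now take any $a\in\mathcal V$ and $t\in(0,\frac12]$ with $ta\le v/2$. The point $v'=(1-t)v+ta$ is allowed in Problem 4, and
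$$\tfrac12v_jg_j+(v_j'-\tfrac12v_j)\ell_j=ta_jg_j+(1-t)v_j\ell_j+(\tfrac12v_j-ta_j)(g_j-\ell_j).$$
The last product is nonnegative, so
$$Q(\theta)-\Lambda\ge t\,(\Psi(\theta,a)-\Lambda)+\mu\sum_j\omega\big(t(a_j/v_j-1)\big).\tag4$$

*Error:* Let $\rho_j=v_j^\mu/v_j$. Lemma 1 gives $\psi(1/\rho_j)\le1/16<\psi(1/2)$, so $\rho_j\le2$. For $0<\rho\le2$ we have
$$\psi(1/\rho)=\int_1^\rho\frac{y-1}{y^2}\,dy\ge\frac{(\rho-1)^2}8,$$
and hence $\sum_j(\rho_j-1)^2\le8E$. By Equation 1 and concavity of the logarithm,
$$\sum_j\omega\big((\rho_j-1)/8\big)\ge\tfrac18\sum_j\ln\rho_j-E/16-2^{-12}.$$
Apply Equation 4 with $a=v^\mu$ and $t=1/8$. Since $\Psi(\theta,v^\mu)\ge F(v^\mu)$ and $E=(F(v^\mu)-\Lambda)/\mu+\sum_j\ln\rho_j$, we get $(Q(\theta)-\Lambda)/\mu\ge E/16-2^{-12}$. Together with Equation 3, this is the first claim.

*Classifier:* Fix $a\in\mathcal V$. Let $M=\max\{1,\max_ja_j/v_j\}$ and $t=1/(2M)$. By concavity, $\omega(x)\ge2x$ for $x\le0$ and $\omega(x)\ge x/2$ for $x\ge0$. Every summand in Equation 4 is therefore at least $-2t$.

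If $M>1$, then one summand is $\omega(\frac12-t)\ge\frac14-\frac t2$. If $M=1$, then $\frac14-\frac t2=0$. In both cases the sum is at least $\frac14-3mt$. Equation 3 gives $(Q(\theta)-\Lambda)/\mu\le\frac14$, so Equation 4 yields $\Psi(\theta,a)-\Lambda\le3m\mu$. Maximize over $a$ and use $\Lambda\le F(v)$. ∎

**Theorem 1.** *For $0<\epsilon\le u_0-l_0$, Algorithm 2 solves Problem 2 with*
$$O\left(\sqrt m\,\ln\frac{2m(u_0-l_0)}\epsilon\right)$$
*calls to SVMOptimizer, each with $\epsilon'\ge2^{-14}\epsilon/m$.*

*Proof.* Initially $\Lambda\ge l_0$ and $v$ maximizes $\sum_j\ln v_j$, so $E_\mu\le(u_0-l_0)/\mu=1/16$. By Lemma 3, the error stays at most $1/16$ during line 3. It ends at most $\frac1{16}(\frac{15}{16})^{33}+\frac1{128}\le\frac1{64}$. Lemma 2 then gives error at most $1/16$ after line 5. By induction, Lemma 3 applies to every call, so the returned pair has gap at most $3m\mu\le\epsilon$. The number of calls follows from the schedule for $\mu$, which never falls below $\epsilon/(4m)$. ∎

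### A.2 Lower bound

**Definition 2.** A *black-box method* learns about $g_0,\dots,g_m$ only through calls of the following kind. It supplies weights $a\in\mathbb R_+^{m+1}$, and a finite convex function $\Gamma$ of the values of the affine functions returned by earlier calls. The solver returns a minimizer $\theta$ of
$$\sum_{j=0}^ma_jg_j+\Gamma+\tfrac\lambda2\|w\|_2^2.$$
It also returns a dual certificate. This consists of affine lower bounds on each $g_j$ and on $\Gamma$, tight at $\theta$, such that $\theta$ remains a minimizer when they are substituted. The method must work whichever valid certificates are returned.

For the box, Algorithm 2 is such a method. So is the outer loop of Goh et al., with $\Gamma=0$.

**Theorem 2.** *Let $\lambda=1$, $\mathcal V=[0,1]^m$ and $T=\lfloor\sqrt m/3\rfloor$. Suppose that a randomized black-box method makes at most $U$ calls, and on every instance returns $v$ with $F(v)\ge\max_{\mathcal V}F-1$ with probability at least $1/2$. Then $U\ge T/64-1$. This holds even for strictly feasible instances with $u_0-l_0=O(m^{3/2})$.*

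*Proof.* We may assume $T>64$. Let $d=T-1$, adopt the conventions $w_0=1$ and $w_T=0$, and set $z_t=w_{t-1}-w_t$. Thus $\sum_{t=1}^Tz_t=1$. Draw distinct indices $j_1,\dots,j_T$ uniformly from $\{1,\dots,m\}$, and let
$$g_0=\sum_{t=1}^Tt\,(z_t)_+,\qquad g_j=g_0+T^2\sum_{t:\,j_t=j}(z_t)_+-2T\quad(j\ge1).$$
This is an instance of Problem 1 with singleton datasets and $\mathcal B=\{\frac12\}$, since $(z_1)_+$ is then a negative term and the other $(z_t)_+$ are positive terms. The point with all $z_t=1/T$ is strictly feasible. It shows that we may take $u_0=2T$, while $l_0=-2mT$.

For weights $a$, write $A=\sum_{j=0}^ma_j$. The coefficient of $(z_t)_+$ in $\sum_ja_jg_j$ is $At+T^2a_{j_t}$.

*Optimal value:* Take $v_{j_t}=(T/2-t)_+/T^2$, with all other multipliers zero. Every coefficient is then at least $T/2$, and $\sum_jv_j\le1/8$. Hence $\max_{\mathcal V}F\ge T/2-2T/8=T/4$.

*Answering calls:* We maintain an index $\nu$, initially zero, with two properties. The answers so far depend on the hidden indices only through $j_1,\dots,j_\nu$. The affine functions returned so far depend only on $w_1,\dots,w_\nu$.

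On a new call, increase $\nu$ at least once, and continue until $T^2a_{j_\nu}\le A$. If $\nu$ reaches $T$, it stays there and we give any valid answers. At most $T^2$ indices $j$ have $T^2a_j>A$. Each newly exposed index is conditionally uniform on at least $m-T\ge8T^2$ values. The expected increase of $\nu$ is therefore at most $2$.

If $\nu<T$, minimize the requested objective subject to $w_\nu=\dots=w_{T-1}=0$. This restricted problem involves only $j_1,\dots,j_\nu$. Its optimality conditions supply a subgradient of $\Gamma$, and slopes $\xi_1,\dots,\xi_\nu\in[0,1]$ for the hinges $(z_1)_+,\dots,(z_\nu)_+$. Use these slopes in every $g_j$, and put
$$\varphi=(\nu+T^2a_{j_\nu}/A)\,\xi_\nu\in[0,\nu+1],$$
with $\varphi=0$ if $A=0$. For $t>\nu$ we have $z_t=0$, so we may replace $t(z_t)_+$ by $\varphi z_t$, and $T^2(z_t)_+$ by zero.

In each $g_j$, these replacements sum to $\varphi w_\nu$. In the weighted sum, they cancel the contribution $-A\varphi w_\nu$ of the $\nu$th hinge. Since $\Gamma$ does not involve $w_\nu,\dots,w_{T-1}$, the restricted minimizer satisfies the unrestricted optimality conditions. The answer is valid, and both properties are preserved.

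*The output:* Advance $\nu$ once more using the weights $(1,v)$, so that $\mathbb E\nu\le2(U+1)$. If $\nu<T$, evaluate $\Psi(\cdot,v)$ at the point with $z_\nu=1$ and all other $z_t=0$. Since $A\ge1$,
$$F(v)\le A(\nu+1)-2T(A-1)+(\nu-1)/2\le2\nu.$$
Success therefore requires $\nu>T/16$. By Markov's inequality, this has probability at most $32(U+1)/T$, which must be at least $1/2$. ∎

## B Rate estimation

We return to the setting of Section 2.1. Arithmetic operations, exponentials, logarithms and uniform random draws have unit cost.

Let $\Pi$ be the cost of minimizing $H$ plus a linear function over $\mathcal Q$. For a box, this is done by clipping the unconstrained minimizer. For the set $\{v\ge0:\sum_jc_jv_j\le V\}$, it is done by rescaling. In both cases $\Pi=O(m)$. Define
$$N=ns+d+mk+\Pi,\qquad C=s+m+\Pi.$$
Because the $p_j$ mix the same $2k$ distributions, $f(w)$ and $u(z)$ can be computed exactly in $O(N)$ operations. After $O(N)$ preprocessing, alias tables let us draw $h\sim p_j$ in constant time. They also let us draw a coordinate $i$ of an example $x$, with probability $x_i^2/\|x\|_2^2$, in constant time.

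We will use some standard facts. The function $\phi$ is convex, $0\le(z)_+-\phi(z)\le\tau/2$, and $\phi'$ is $1/\tau$-Lipschitz with values in $[0,1]$. In particular, each $f_j$ is $1$-Lipschitz. Write $\phi'_h(w)=\phi'(\langle w,x_h\rangle+o_h)$. Smoothness of $\phi$ gives
$$B_j(w,w'):=f_j(w)-f_j(w')-\langle\nabla f_j(w'),w-w'\rangle\ \ge\ \tfrac\tau2\,\mathbb E_{h\sim p_j}\big(\phi'_h(w)-\phi'_h(w')\big)^2.\tag5$$
On $\mathcal Q$ we have $-1-\ln(m+1)\le H\le0$. The Bregman divergence $K$ of $H$ satisfies the Pinsker and Hellinger inequalities
$$K(q,q')\ge\tfrac12\|q-q'\|_1^2,\qquad K(q,q')\ge\sum_j\big(\sqrt{q_j}-\sqrt{q_j'}\big)^2.\tag6$$

We now construct $\hat f$. Let $\Delta=w-\tilde w$. A *probe* of $x$ draws a coordinate $i$ as above and returns $\|x\|_2^2\Delta_i/x_i$, or zero if $x=0$. It has mean $\langle\Delta,x\rangle$ and second moment at most $\|\Delta\|_2^2$.

Draw one term $h_j\sim p_j$ for each $j=0,\dots,m$. Let $\tilde a_j=\langle\tilde w,x_{h_j}\rangle+o_{h_j}$, which is already stored, and let $a_j=\langle\Delta,x_{h_j}\rangle$. With $r=\lceil\log_2(m+1)\rceil+1$, define estimates of $a_j$ at levels $0,\dots,J$:

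- $a_j^{(0)}=0$;
- for $0<\nu<J$, $a_j^{(\nu)}$ is the median of $2r-1$ independent averages, each of $2^\nu$ probes of $x_{h_j}$;
- $a_j^{(J)}=a_j$, computed exactly.

Draw a single level $\nu\in\{1,\dots,J\}$ with probability $\pi_\nu=2^{-\nu}/(1-2^{-J})$. Compute only levels $\nu$ and $\nu-1$, and set
$$\hat f_j=f_j(\tilde w)+\frac{\phi(\tilde a_j+a_j^{(\nu)})-\phi(\tilde a_j+a_j^{(\nu-1)})}{\pi_\nu},\qquad j=0,\dots,m.\tag7$$

**Lemma 4.** *We have $\mathbb E\hat f=f(w)$ and*
$$\mathbb E\|\hat f-f(\tilde w)\|_\infty^2\le72J\,\|w-\tilde w\|_2^2.$$
*Given constant-time access to the coordinates of $w$, the expected cost of $\hat f$ is $O(mrJ)$.*

*Proof.* Conditionally on $h_j$, the expectation of the fraction in Equation 7 telescopes to $\phi(\tilde a_j+a_j)-\phi(\tilde a_j)$. Averaging over $h_j$ gives $f_j(w)-f_j(\tilde w)$, which is the first claim.

For $0<\nu<J$, Chebyshev's inequality shows that one average has squared error above $y\,2^{-\nu}\|\Delta\|_2^2$ with probability at most $1/y$. The median can have such an error only if $r$ of the averages do. This has probability at most $\binom{2r-1}ry^{-r}\le(4/y)^r$. A union bound over $j$ gives
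$$\mathbb E\max_j(a_j^{(\nu)}-a_j)^2\le\Big(8+(m+1)\int_8^\infty(4/y)^r\,dy\Big)2^{-\nu}\|\Delta\|_2^2\le12\cdot2^{-\nu}\|\Delta\|_2^2,$$
because the integral equals $8\cdot2^{-r}/(r-1)$. The final bound also holds at $\nu=0$ and $\nu=J$.

It follows that $\mathbb E\max_j(a_j^{(\nu)}-a_j^{(\nu-1)})^2\le72\cdot2^{-\nu}\|\Delta\|_2^2$. Since $\phi$ is $1$-Lipschitz and all coordinates share one level,
$$\mathbb E\|\hat f-f(\tilde w)\|_\infty^2\le\sum_{\nu=1}^J\pi_\nu^{-1}\cdot72\cdot2^{-\nu}\|\Delta\|_2^2\le72J\|\Delta\|_2^2.$$
Level $\nu$ costs $O(mr2^\nu)$. This includes the exact level, because $s\le2^J$. The cost bound follows from $\pi_\nu\le2^{1-\nu}$. ∎

Every step of Algorithm 1 uses fresh probes, so the lemma applies even though $w$ depends on earlier estimates.

## C Joint optimization

### C.1 Variance-reduced $(w,q)$-optimization

To estimate $u(z)$, draw $j$ with probability proportional to $\tilde q_j$, and then $h\sim p_j$. Independently, draw $j'$ with probability proportional to $|q_{j'}-\tilde q_{j'}|$, and then $h'\sim p_{j'}$. Set
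$$\hat u=u(\tilde z)+\|\tilde q\|_1\big(\phi'_h(w)-\phi'_h(\tilde w)\big)x_h+\|q-\tilde q\|_1\operatorname{sign}(q_{j'}-\tilde q_{j'})\,\phi'_{h'}(w)\,x_{h'},\tag8$$
omitting the last term if $q=\tilde q$. The two random terms have means $u(w,\tilde q)-u(\tilde z)$ and $u(z)-u(w,\tilde q)$. Hence $\mathbb E\hat u=u(z)$.

Let $z^*=(w^*,q^*)$ be the saddle point of Problem 3. The entropy term makes $q^*$, and all iterates $q_t$, strictly positive. Our potential function is
$$\mathcal E(z)=W(z^*,z)+B^*(w),\qquad B^*(w)=\sum_jq_j^*B_j(w,w^*),$$
where $W(z^*,z)=\frac\sigma2\|w-w^*\|_2^2+\tau K(q^*,q)$. Write $M(z)=(u(z),-f(w))$ and $\hat M=(\hat u,-\hat f)$. We measure such pairs by $\|(u,f)\|_*^2=\|u\|_2^2/\sigma+\|f\|_\infty^2/\tau$.

**Lemma 5.** *The estimates drawn at $z$ with reference point $\tilde z$ satisfy*
$$\mathbb E\|\hat M-M(z^*)\|_*^2\le\frac{600J}{\sigma\tau}\big(\mathcal E(z)+\mathcal E(\tilde z)\big).$$

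*Proof.* Put $\Sigma=\mathcal E(z)+\mathcal E(\tilde z)$. We first bound the mean of $\hat u-u(z^*)$, which is
$$\sum_j(q_j-q_j^*)\nabla f_j(w)+\sum_jq_j^*\big(\nabla f_j(w)-\nabla f_j(w^*)\big).$$
By Jensen's inequality and Equations 5 and 6, its squared norm is at most $4K(q^*,q)+4B^*(w)/\tau\le4\Sigma/\tau$.

The first random term of Equation 8 has second moment at most
$$\sum_j\tilde q_j\,\mathbb E_{h\sim p_j}\big(\phi'_h(w)-\phi'_h(\tilde w)\big)^2.$$
Each expectation here is at most $1$. By Equation 5, it is also at most $\frac4\tau(B_j(w,w^*)+B_j(\tilde w,w^*))$. Now split $\tilde q_j\le2q_j^*+2(\sqrt{\tilde q_j}-\sqrt{q_j^*})^2$, and apply the Bregman bound to the first part and the bound $1$ to the second. With Equation 6, the second moment is at most
$$\tfrac8\tau\big(B^*(w)+B^*(\tilde w)\big)+2K(q^*,\tilde q)\le8\Sigma/\tau.$$

The second random term has second moment at most
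$$\|q-\tilde q\|_1^2\le4K(q^*,q)+4K(q^*,\tilde q)\le4\Sigma/\tau.$$
The two terms are independent, so $\mathbb E\|\hat u-u(z^*)\|_2^2\le16\Sigma/\tau$.

Finally, Lemma 4 gives
$$\mathbb E\|\hat f-f(w^*)\|_\infty^2\le144J\|w-\tilde w\|_2^2+2\|\tilde w-w^*\|_2^2\le(576J+4)\Sigma/\sigma.$$
The claim follows because $576J+20\le600J$. ∎

This variance bound makes each epoch a contraction.

**Lemma 6.** *The output $z$ of Algorithm 1 satisfies $\mathbb E\,\mathcal E(z)\le\mathcal E(\tilde z)/3$. Its expected cost is $\tilde O(N+C/(\sigma\tau))$.*

*Proof.* Write $W_t=W(z^*,z_t)$. The optimality conditions for $z_{t+1}$ and $z^*$ give
$$\big\langle\eta\hat M+\eta\nabla R(z_{t+1})+\nabla R(z_{t+1})-\nabla R(z_t),\ z^*-z_{t+1}\big\rangle\ge0,$$
$$\eta\,\big\langle M(z^*)+\nabla R(z^*),\ z_{t+1}-z^*\big\rangle\ge0.$$
Add these inequalities. Using the three-point identity and $\langle\nabla R(z_{t+1})-\nabla R(z^*),z_{t+1}-z^*\rangle\ge W_{t+1}$, we obtain
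$$\begin{aligned}(1+\eta)W_{t+1}&\le W_t-\eta\langle\hat M-M(z^*),z_{t+1}-z^*\rangle-W(z_{t+1},z_t)\\&\le W_t-\eta\langle\hat M-M(z^*),z_t-z^*\rangle+\tfrac{\eta^2}2\|\hat M-M(z^*)\|_*^2.\end{aligned}$$
The second line uses Equation 6 and Young's inequality.

The conditional mean of $\hat M$ is $M(z_t)$. Expanding the definitions shows that
$$\langle M(z_t)-M(z^*),z_t-z^*\rangle=B^*(w_t)+\sum_jq_{t,j}B_j(w^*,w_t)\ge B^*(w_t).$$
Lemma 5 and the choice of $\eta$ now give
$$(1+\eta)\,\mathbb E[W_{t+1}-W_t]\le-\tfrac{15}{16}\eta\,\mathbb E\,\mathcal E(z_t)+\tfrac1{16}\eta\,\mathcal E(\tilde z).$$
For the analysis, let the iteration run for all $T$ steps, and sum over $t<T$. Since $W_0\le\mathcal E(\tilde z)$ and $(1+\eta)/(\eta T)\le1/4$,
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(z_t)\le\tfrac{16}{15}\left(\tfrac14+\tfrac1{16}\right)\mathcal E(\tilde z)=\tfrac13\mathcal E(\tilde z).$$
The left side equals $\mathbb E\,\mathcal E(z_{T'})$.

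For the cost, let $y'=y-u(\tilde z)/\sigma$. The update of $w$ is
$$w_{t+1}-y'=\frac{w_t-y'-\eta\,(\hat u-u(\tilde z))/\sigma}{1+\eta},$$
and $\hat u-u(\tilde z)$ has at most $2s$ nonzero entries. We store $w_t-y'$ as a scalar times a vector. An update then costs $O(s)$, and a coordinate of $w_t$ can be read in constant time. Drawing $\hat u$ and updating $q$ cost $O(C)$, and $\hat f$ costs $\tilde O(m)$ in expectation. There are $O(1+J/(\sigma\tau))$ steps, and the rest of the epoch costs $O(N)$. ∎

Let $S(w)=\max_{q\in\mathcal Q}(\langle q,f(w)\rangle-\tau H(q))$. This function is convex and $1$-Lipschitz, and can be evaluated in $O(N)$ operations.

**Corollary 1.** *For any $y$ and $\zeta,\delta>0$, we can minimize $S(w)+\frac\sigma2\|w-y\|_2^2$ to within $\zeta$, with probability $1-\delta$, at expected cost $\tilde O(N+C/(\sigma\tau))$. The bound is logarithmic in $1/\zeta$ and $1/\delta$, and does not depend on $y$.*

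*Proof.* The minimizer is $w^*$, and $\|w^*-y\|_2\le1/\sigma$. Start from $(y,q^0)$, where $q^0$ minimizes $H$ over $\mathcal Q$. Then $B^*(y)\le2/\sigma$ and $K(q^*,q^0)\le H(q^*)-H(q^0)$. The initial potential is therefore at most $5/(2\sigma)+\tau(1+\ln(m+1))$.

At any $z=(w,q)$, the suboptimality of $w$ is at most
$$2\|w-w^*\|_2+\tfrac\sigma2\|w-w^*\|_2^2\le2\sqrt{2\mathcal E(z)/\sigma}+\mathcal E(z).$$
By Lemma 6 and Markov's inequality, logarithmically many epochs suffice. ∎

### C.2 Acceleration

The outer loop over $w$ relies on the following published result.

**Theorem 3.** *Let $A$ be $\lambda$-strongly convex with minimum $A^*$, let $\sigma>\lambda$, and put $a=\sqrt{\lambda/\sigma}$ and $y_0=w_0$. Suppose that $w_t$ minimizes $A(w)+\frac{\sigma-\lambda}2\|w-y_{t-1}\|_2^2$ to within $\frac29(1-\frac a2)^t(A(w_0)-A^*)$, and that $y_t=w_t+\frac{1-a}{1+a}(w_t-w_{t-1})$. Then*
$$A(w_t)-A^*\le32a^{-2}(1-\tfrac a2)^{t+1}(A(w_0)-A^*).$$

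*Proof.* Take $\rho=a/2$ in Theorem 3.1 of Lin et al. (2015). ∎

**Lemma 7.** *For fixed $b$, we can minimize $A(w)=S(w)+\frac\lambda2\|w\|_2^2$ to within $\zeta$, with probability $1-\delta$, at expected cost $\tilde O(N+\sqrt{NC\kappa})$. The bound is polylogarithmic in $1/\zeta$ and $1/\delta$.*

*Proof.* Take $\sigma=\lambda+C/(N\tau)$ and $w_0=0$, so that $A(w_0)-A^*\le1/(2\lambda)$. Up to an additive constant, each subproblem of Theorem 3 is that of Corollary 1 with $y=(1-\lambda/\sigma)y_{t-1}$. We solve it to within $\frac29(1-\frac a2)^t\zeta$. We stop at the first $t$ with $16a^{-2}(1-\frac a2)^{t+1}/\lambda\le\zeta$, and return the better of $w_0$ and $w_t$.

If $A(w_0)-A^*\le\zeta$, then $w_0$ is already accurate enough. Otherwise our tolerances meet the hypothesis of Theorem 3, and $w_t$ is.

The number of subproblems is $\tilde O(1/a)=\tilde O(1+\sqrt{C\kappa/N})$. We divide the failure probability evenly among them. All tolerances are inverse polynomial in the parameters, so each subproblem costs $\tilde O(N+C/(\sigma\tau))=\tilde O(N)$. ∎

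## D Overall convergence rates

It remains to search over the bias, undo the smoothing and recover the multipliers. Below, $\tilde O$ hides factors polylogarithmic in $N$, $1/\delta$, $G/\epsilon$, $(GX^2/\lambda)^{\pm1}$, $\max_{b\in\mathcal B}|b|$ and $\max_j|\gamma^{(j)}|/c_j$.

**Theorem 4.** *Let $0<\epsilon\le G$ and $0<\delta<1$. Problem 2 can be solved, with probability at least $1-\delta$, in*
$$\tilde O\left(N+\sqrt{\frac{N\,(s+m+\Pi)\,G^2X^2}{\lambda\epsilon}}\right)$$
*expected operations, where $N=ns+d+mk+\Pi$. For $\mathcal V=[0,V]^m$ we have $\Pi=O(m)$. If also $m\le d$, the cost is*
$$\tilde O\left(dn+d\sqrt{\frac{nG^2X^2}{\lambda\epsilon}}\right).$$

*Proof.* Normalize so that $X=G=1$, and regard $\Psi$ and $F$ as functions of $q$. Let
$$\Psi_\tau(\theta,q)=\langle q,f(w)\rangle+\tfrac\lambda2\|w\|_2^2-\tau H(q),\qquad P_\tau(\theta)=\max_{q\in\mathcal Q}\Psi_\tau(\theta,q).$$
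Let $(\theta^\circ,q^\circ)$ be a saddle point of $\Psi_\tau$, with value $P_\tau^*$.

*Bias:* The function $p(b)=\min_wP_\tau(w,b)$ is convex and $1$-Lipschitz. Lemma 7 evaluates it from above to within $\zeta$. Evaluate it at the two trisection points $b_1<b_2$ of the current interval, and discard the outer third next to the larger estimate.

Suppose that the right third is discarded. Then $p(b_1)\le p(b_2)+\zeta$, so convexity gives $p\ge p(b_2)-\zeta$ on that third. The other case is symmetric. Each round therefore raises the minimum over the interval by at most $\zeta$.

After logarithmically many rounds the interval has length at most $\zeta$, and we apply Lemma 7 at any of its points. Hence, for any $\zeta'>0$, logarithmically many applications of Lemma 7 produce a $\theta$ with $P_\tau(\theta)\le P_\tau^*+\zeta'$. We divide the failure probability $\delta$ evenly among them.

*Multipliers:* Let $q$ maximize $\Psi_\tau(\theta,\cdot)$, which costs $O(N)$. By Equation 6,
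$$P_\tau^*+\zeta'\ge\Psi_\tau(\theta,q)\ge\Psi_\tau(\theta,q^\circ)+\tfrac\tau2\|q-q^\circ\|_1^2\ge P_\tau^*+\tfrac\tau2\|q-q^\circ\|_1^2.$$
Thus $\|q-q^\circ\|_1\le\sqrt{2\zeta'/\tau}$. For multipliers in $\mathcal Q$, every minimizer of $\Psi$ has $\|w\|_2\le1/\lambda$. So $F$ is $Z$-Lipschitz on $\mathcal Q$ in the $\ell_1$ norm, where
$$Z=1+1/\lambda+\max_{b\in\mathcal B}|b|+\max_j|\gamma^{(j)}|/c_j.$$

*Gap:* We have $-\tau/2\le\Psi_\tau-\Psi\le\tau(1+\ln(m+1))$ everywhere. Therefore
$$P(\theta)\le P_\tau^*+\zeta'+\tau/2,\qquad F(q^\circ)\ge P_\tau^*-\tau(1+\ln(m+1)).$$
By the choice of $\tau$,
$$P(\theta)-F(q)\le\epsilon/2+\zeta'+Z\sqrt{2\zeta'/\tau}.$$
This is at most $\epsilon$ for $\zeta'=\min\{\epsilon/4,\ \tau\epsilon^2/(32Z^2)\}$.

The total cost is that of Lemma 7, up to logarithms. For the last claim, $s\le d$, $m\le d$ and $k\le n$ give $N=O(dn)$ and $C=O(d)$. ∎

For $m\le d$, the theorem replaces $\tilde O(dnm+dm^2\kappa)$ operations, together with calls to a center-of-mass oracle, by $\tilde O(dn+d\sqrt{n\kappa})$ operations. Apart from logarithms, the constraints enter only through their total weight $G$.

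We do not claim that this running time is optimal. When $m$ is much larger than $d$, ball-acceleration methods (Carmon and Hausler, 2022; Carmon et al., 2024) can be faster. When $\epsilon$ is very small, it may be better to use Theorem 1 with a high-accuracy solver. Like the theorem they improve, our results concern the convex subproblems and give no guarantee of global optimality for the non-convex ramp problem.
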